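\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}
\DeclareMathOperator{\diag}{diag}

\title{Weighted Preconditioning in Face for MPGP-type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Approximate preconditioning in face reuses one inner preconditioner for all free sets of a box-constrained quadratic program. Kru\v{z}\'{\i}k and Hor\'ak proved the sharp bound $(\kappa+1)^2/(4\kappa)$ on its condition number, where $\kappa$ is the condition number of the Hessian. We replace the zero-one restriction to the free set by diagonal weights and add a diagonal term. For every Stieltjes Hessian and every free set, the same inner preconditioner then gives the bound $\sqrt{\kappa}+2$. One shifted inner preconditioner gives $12\kappa^{1/3}$, and $L$ of them give $12L^2\kappa^{1/(2L+1)}$. The bounds extend to all positive definite Hessians through their spectral distance to a Stieltjes matrix. We bound the cost of computing the weights and prove that the exponents are optimal among preconditioners of this form.

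\section{Introduction}
We consider the quadratic programming (QP) problem
\begin{equation}\label{eq:qp}
 \min_x\ \tfrac12x^TAx-b^Tx\quad\text{s.t.}\quad \underline{x}\le x\le\overline{x},
\end{equation}
with a symmetric positive definite (SPD) Hessian $A\in\R^{n\times n}$. We denote its extreme eigenvalues by $\alpha\le\beta$ and put $\kappa=\beta/\alpha$. Obstacle, lubrication and contact problems lead to \eqref{eq:qp}, with $\kappa$ growing as the mesh is refined.

MPGP-type algorithms \cite{Dostal} run the conjugate gradient (CG) method on a set of free variables that changes during the computation. Rebuilding a preconditioner for each free set is expensive. Kru\v{z}\'{\i}k and Hor\'ak \cite{KH} therefore study an inner preconditioner that is built once for the whole Hessian and whose output is restricted to the free set. With the inner preconditioner $A^{-1}$, they bound the resulting condition number by $(\kappa+1)^2/(4\kappa)$. They also show that the one-dimensional Laplace matrix attains this bound, so an exact solve with the full Hessian may gain only a factor of about four.

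Our goal is to lower the power of $\kappa$ for all free sets, while still building the inner preconditioner only once. Since the bound of \cite{KH} is attained, the preconditioner has to be modified, and we do so by diagonal matrices. The result depends on a number $\rho\in[1,\kappa]$ that measures the distance of $A$ to a Stieltjes matrix. It equals $1$ for the extremal example of \cite{KH}. We obtain the bound $\sqrt{\rho\kappa}+2\rho$ with the inner preconditioner $A^{-1}$, and $12\rho^{2/3}\kappa^{1/3}$ with a shifted one. We also determine the optimal power of $\kappa$ for Stieltjes Hessians and any fixed number of inner preconditioners.

Section~\ref{sec:mpgp} fixes the notation, and Section~\ref{sec:approx} recalls the known bound. Section~\ref{sec:weighted} introduces the weighted preconditioner and treats its conditioning, its setup cost and its optimality. Related work is discussed in Section~\ref{sec:related}.

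\section{MPGP-type Algorithms}\label{sec:mpgp}
At a feasible point $x$, the \emph{free set} is $\F=\{i:\underline{x}_i<x_i<\overline{x}_i\}$, and the \emph{active set} $\Act$ is its complement. We assume $\F\ne\emptyset$. Let $V_\F$ be the space of vectors vanishing on $\Act$, and let $P_\F$ be the orthogonal projection onto it. The \emph{free gradient} is $g^f=P_\F(Ax-b)$.

The algorithms MPRGP and MPPCG change $\F$ by expansion and proportioning steps. Between these steps, they apply CG to a system with the matrix $A_{\F\F}$. Their preconditioned versions \cite[Section~3]{KH} build the search directions from $Zg^f$, where $Z=P_\F ZP_\F$ and $Z_{\F\F}$ is SPD. Any such $Z$ leaves the constraints unchanged. (It is written $M^{-1}$ in \cite{KH}.) The non-zero eigenvalues of $ZA$ are those of $Z_{\F\F}A_{\F\F}$, and the standard CG estimate on the face is governed by
\[
 \keff(ZA)=\frac{\lambda_{\max}(Z_{\F\F}A_{\F\F})}{\lambda_{\min}(Z_{\F\F}A_{\F\F})}.
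\]

Products, quotients and inequalities of vectors are componentwise, and $\one$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_H^2=v^THv$, and $\preceq$ for the positive semidefinite order.

\section{Approximate Preconditioning in Face}\label{sec:approx}
Preconditioning in face \cite{OLeary} constructs $Z_{\F\F}$ from $A_{\F\F}$. The approximate variant takes $Z=P_\F BP_\F$, where the \emph{inner preconditioner} $B$ does not depend on $\F$. The following is the result that we improve.

\begin{theorem}[{Kru\v{z}\'{\i}k and Hor\'ak \cite[Theorems 5.6 and 5.8]{KH}}]\label{thm:KH}
For $Z=P_\F A^{-1}P_\F$,
\[
 \keff(ZA)\le\frac{(\kappa+1)^2}{4\kappa}.
\]
\end{theorem}

Equality holds for $A=\operatorname{tridiag}(-1,2,-1)$ of odd order $n\ge3$ when $\F$ consists of the odd indices \cite[Section~5.1]{KH}. In this example, $P_\F$ turns smooth vectors into vectors of high energy. The weights constructed below limit this increase.

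\section{Weighted Preconditioning in Face}\label{sec:weighted}
\begin{definition}[Weighted preconditioner]\label{def:weighted}
Let $B_1,\dots,B_L$ be symmetric positive semidefinite inner preconditioners, independent of $\F$. A weighted preconditioner for $\F$ is a matrix
\begin{equation}\label{eq:Z}
 Z=E+\sum_{k=1}^LW_kB_kW_k
\end{equation}
with $Z_{\F\F}$ nonsingular, where $E\succeq0$ and $W_1,\dots,W_L$ are diagonal and vanish on $\Act$.
\end{definition}

The approximate preconditioning in face is the case $L=1$, $E=0$, $W_1=P_\F$. Applying \eqref{eq:Z} takes one application of each $B_k$ and $O(Ln)$ further operations. We estimate the spectrum by the usual additive Schwarz argument \cite{TW,Xu}.

\begin{lemma}[Additive Schwarz bounds]\label{lem:schwarz}
Let $H,M_1,\dots,M_L$ be SPD, and let $Z$ be given by \eqref{eq:Z} with $B_k=M_k^{-1}$ and $E=dP_\F$, $d>0$.
\begin{enumerate}
\item[(a)] If $\|W_ku\|_H^2\le c\|u\|_{M_k}^2$ for all $k$ and $u\in\R^n$, then $\lambda_{\max}(Z_{\F\F}H_{\F\F})\le d\|H\|+Lc$.
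\item[(b)] If each $v\in V_\F$ can be written as $v=r+\sum_kW_ku^{(k)}$ with $r\in V_\F$ and
\[
 d^{-1}\|r\|^2+\sum_k\|u^{(k)}\|_{M_k}^2\le C\|v\|_H^2,
\]
then $\lambda_{\min}(Z_{\F\F}H_{\F\F})\ge1/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The largest eigenvalue is $\|H^{1/2}ZH^{1/2}\|$. The hypothesis of (a) says that $\|H^{1/2}W_kM_k^{-1/2}\|^2\le c$, so (a) follows from the triangle inequality.

For (b), let $0\ne v\in V_\F$ satisfy $ZHv=\lambda v$, and put $x=P_\F Hv$. Then $x^TZx=\lambda\|v\|_H^2$. By the Cauchy--Schwarz inequality,
\[
 \|v\|_H^2=x^Tr+\sum_k(W_kx)^Tu^{(k)}\le(x^TZx)^{1/2}\sqrt C\,\|v\|_H=\sqrt{\lambda C}\,\|v\|_H^2.\qedhere
\]
\end{proof}

A \emph{Stieltjes matrix} is an SPD matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative \cite{Varga}. We fix a Stieltjes matrix $G$ and a number $\rho$ such that
\begin{equation}\label{eq:G}
 G\preceq A\preceq\rho G,\qquad 1\le\rho\le\kappa.
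\end{equation}
Such a pair exists for every SPD matrix $A$, for instance $G=\alpha I$ and $\rho=\kappa$. If $A$ is itself a Stieltjes matrix, we take $G=A$ and $\rho=1$. This covers scalar diffusion problems discretized by P1 elements on non-obtuse triangles. For linear elasticity on a uniform grid with a clamped face, Korn's inequality gives \eqref{eq:G} with a scaled componentwise grid Laplacian $G$ and a mesh-independent $\rho$.

We also fix a vector $\phi>0$ with $G\phi\ge0$. We take $\phi=\one$ if $G\one\ge0$, and $\phi=G^{-1}\one$ otherwise. It does not depend on $\F$.

\begin{definition}[Cut-off vector]\label{def:cutoff}
For $\tau>0$, let $y\in V_\F$ solve
\begin{equation}\label{eq:y}
 (G_{\F\F}+4\tau I)\,y_\F=4\tau\phi_\F .
\end{equation}
The cut-off vector at level $\tau$ is $w=y/\phi$, and its complement is $p=\one-w$.
\end{definition}

The estimates for cut-off vectors rest on the classical ground state representation, see e.g.\ \cite{FS,FMT}. For all $h,z\in\R^n$,
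\begin{equation}\label{eq:gs}
 \|hz\|_G^2=\sum_{i<j}|G_{ij}|\,h_ih_j(z_i-z_j)^2+\sum_ih_i(Gh)_i\,z_i^2 .
\end{equation}
To verify it, substitute $2z_iz_j=z_i^2+z_j^2-(z_i-z_j)^2$ into $\sum_{i,j}G_{ij}h_ih_jz_iz_j$.

\begin{lemma}[Properties of the cut-off vectors]\label{lem:cutoff}
With the notation of Definition~\ref{def:cutoff}:
\begin{enumerate}
\item[(a)] On $\F$, we have $0<w\le1$ and $Gy=4\tau\phi p\ge0$. The vector $w$ is nondecreasing in $\tau$.
\item[(b)] $\|wu\|_G^2\le\|u\|_G^2+\tau\|u\|^2$ for all $u\in\R^n$.
\item[(c)] $16\tau\|pv\|^2\le\|v\|_G^2$ for all $v\in V_\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inverse of $G_{\F\F}+4\tau I$ is nonnegative and has a positive diagonal, so $y_\F>0$. Since $G_{\F\Act}\le0$,
\[
 (G_{\F\F}+4\tau I)(\phi_\F-y_\F)=G_{\F\F}\phi_\F\ge(G\phi)_\F\ge0,
\]
so $y\le\phi$. The formula for $Gy$ restates \eqref{eq:y}. If $y'$ belongs to $\tau'\ge\tau$, then
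\[
 (G_{\F\F}+4\tau'I)(y'_\F-y_\F)=4(\tau'-\tau)(\phi_\F-y_\F)\ge0,
\]
so $y'\ge y$.

(b) Put $z=u/\phi$ and use \eqref{eq:gs} with $h=y$ and with $h=\phi$. The first sum for $y$ is at most the first sum for $\phi$. The latter is at most $\|u\|_G^2$, because $G\phi\ge0$. The second sum for $y$ equals $\sum_{i\in\F}4\tau w_ip_iu_i^2$, and $4w_ip_i\le1$.

(c) Use \eqref{eq:gs} with $h=y$, with $z=v/y$ on $\F$, and with $z=0$ on $\Act$. Dropping the first sum gives $\|v\|_G^2\ge\sum_{i\in\F}4\tau(p_i/w_i)v_i^2$, and $1/w_i\ge4p_i$.
\end{proof}

We first keep the inner preconditioner of Theorem~\ref{thm:KH}.

\begin{theorem}[Conditioning with the inverse Hessian]\label{thm:sqrt}
Let $w$ be the cut-off vector at level $\tau=\frac14\sqrt{\alpha\beta/\rho}$, let $W=\diag(w)$, and let
\[
 Z=\frac1{16\tau}P_\F+WA^{-1}W .
\]
Then, for every free set,
\[
 \keff(ZA)\le\sqrt{\rho\kappa}+2\rho .
\]
\end{theorem}
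\begin{proof}
By \eqref{eq:G} and Lemma~\ref{lem:cutoff}(b), $\|Wu\|_A^2\le\rho(1+\tau/\alpha)\|u\|_A^2$. Lemma~\ref{lem:schwarz}(a) therefore bounds the largest eigenvalue by
\[
 \frac{\beta}{16\tau}+\rho+\frac{\rho\tau}{\alpha}=\rho+\frac12\sqrt{\rho\kappa}.
\]
For $v\in V_\F$, write $v=pv+Wv$. Lemma~\ref{lem:cutoff}(c) gives $16\tau\|pv\|^2+\|v\|_A^2\le2\|v\|_A^2$. By Lemma~\ref{lem:schwarz}(b), the smallest eigenvalue is at least $1/2$.
\end{proof}

This is smaller than the bound of Theorem~\ref{thm:KH} whenever $\kappa\ge30\rho$. To lower the exponent further, we shift the inner preconditioner and combine two cut-off vectors in each weight. The splitting of $v$ then involves division by a weight, which the next lemma controls. Quotients of vectors in $V_\F$ are set to zero on $\Act$.

\begin{lemma}[Division by a weight]\label{lem:quot}
Let $h,\tilde h\in V_\F$. Suppose that on $\F$ we have $h>0$, $0\le\tilde h\le h$, $Gh\ge0$ and $G\tilde h\le Gh$. Then $\|(\tilde h/h)v\|_G\le\|v\|_G$ for all $v\in V_\F$.
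\end{lemma}
\begin{proof}
Put $z=v/h$ and compare \eqref{eq:gs} for $\tilde h$ and $h$ term by term. We have $\tilde h_i\tilde h_j\le h_ih_j$ and $\tilde h_i(G\tilde h)_i\le\tilde h_i(Gh)_i\le h_i(Gh)_i$.
\end{proof}

For an integer $L\ge1$, define
\begin{equation}\label{eq:par}
 q=(\kappa/\rho)^{1/(2L+1)}\ge1,\qquad \tau_j=\alpha q^j\quad(0\le j\le2L),\qquad d=\frac{\rho}{4\beta}=\frac1{4q\tau_{2L}}.
\end{equation}
For $1\le j\le2L$, let $y^{(j)},w^{(j)},p^{(j)}$ be the vectors of Definition~\ref{def:cutoff} at level $\tau_j$. For $1\le k\le L$, put
\begin{equation}\label{eq:MW}
 M_k=G+\tau_{2k-1}I,\qquad \omega^{(k)}=w^{(2k-1)}+q^{-1/2}w^{(2k)},\qquad W_k=\diag(\omega^{(k)}).
\end{equation}
The matrices $M_k$ do not depend on the free set. The following is our main result.

\begin{theorem}[Conditioning with shifted inner preconditioners]\label{thm:main}
Let $A$ be SPD, let $G$ satisfy \eqref{eq:G}, and let $Z=dP_\F+\sum_{k=1}^LW_kM_k^{-1}W_k$. Then, for every free set,
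\[
 \keff(ZA)\le12L^2\rho\left(\frac\kappa\rho\right)^{1/(2L+1)}.
\]
In particular, for a Stieltjes Hessian, the single inner preconditioner $(A+\alpha\kappa^{1/3}I)^{-1}$ gives $\keff(ZA)\le12\kappa^{1/3}$.
\end{theorem}
\begin{proof}
\emph{The largest eigenvalue.} Lemma~\ref{lem:cutoff}(b), together with $\tau_{2k}=q\tau_{2k-1}$ and $q\ge1$, gives
\begin{equation}\label{eq:upper}
 \|W_ku\|_G\le\|w^{(2k-1)}u\|_G+q^{-1/2}\|w^{(2k)}u\|_G\le2\|u\|_{M_k}.
\end{equation}
Hence $\|W_ku\|_A^2\le4\rho\|u\|_{M_k}^2$. By Lemma~\ref{lem:schwarz}(a), the largest eigenvalue is at most $\rho(4L+\frac14)\le\frac{17}4L\rho$.

\emph{The smallest eigenvalue.} Put $y^{(0)}=w^{(0)}=0$ and $p^{(0)}=\one$. For $v\in V_\F$, define
\[
 \theta^{(k)}=\frac{w^{(2k)}-w^{(2k-2)}}{\omega^{(k)}},\qquad u^{(k)}=\theta^{(k)}v,\qquad r=p^{(2L)}v .
\]
The sum $\sum_kW_ku^{(k)}$ telescopes to $w^{(2L)}v$, so $v=r+\sum_kW_ku^{(k)}$.

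To bound $\|u^{(k)}\|_G$, take
\[
 h=y^{(2k-1)}+q^{-1/2}y^{(2k)},\qquad \tilde h=q^{-1/2}\bigl(y^{(2k)}-y^{(2k-2)}\bigr).
\]
Both $h$ and $h-\tilde h$ are nonnegative combinations of the $y^{(j)}$, and $\tilde h\ge0$ by monotonicity. Thus Lemma~\ref{lem:cutoff}(a) gives all the hypotheses of Lemma~\ref{lem:quot}. Since $\theta^{(k)}=\sqrt q\,\tilde h/h$,
\begin{equation}\label{eq:energy}
 \|u^{(k)}\|_G^2\le q\|v\|_G^2 .
\end{equation}

To bound $\|u^{(k)}\|$, note that $w^{(j)}-w^{(j-1)}\le w^{(j)}p^{(j-1)}$, because $w^{(j)}\le1$. Moreover, $w^{(2k)}\le\sqrt q\,\omega^{(k)}$ and $w^{(2k-1)}\le\omega^{(k)}$. Therefore
\[
 0\le\theta^{(k)}\le\sqrt q\,p^{(2k-1)}+p^{(2k-2)}.
\]
With $a_j=\sqrt{\tau_j}\,\|p^{(j)}v\|$, this gives $\sqrt{\tau_{2k-1}}\,\|u^{(k)}\|\le\sqrt q\,(a_{2k-1}+a_{2k-2})$. Combining it with \eqref{eq:energy} and the value of $d$, we obtain
\begin{equation}\label{eq:split}
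 d^{-1}\|r\|^2+\sum_{k=1}^L\|u^{(k)}\|_{M_k}^2\le q\Bigl(4a_{2L}^2+L\|v\|_G^2+\sum_{k=1}^L(a_{2k-1}+a_{2k-2})^2\Bigr).
\end{equation}

Let $\|v\|_A=1$. Then $\|v\|_G\le1$ and $a_0=\sqrt\alpha\,\|v\|\le1$, while $a_j\le\frac14$ for $j\ge1$ by Lemma~\ref{lem:cutoff}(c). The right-hand side of \eqref{eq:split} is at most
\[
 q\Bigl(\frac14+L+\frac{25}{16}+\frac{L-1}4\Bigr)\le\frac{45}{16}Lq .
\]
Lemma~\ref{lem:schwarz}(b) now yields $\keff(ZA)\le\frac{17}4\cdot\frac{45}{16}L^2\rho q\le12L^2\rho q$.
\end{proof}

For $\kappa\ge2$, the choice $L=\lceil\ln\kappa\rceil$ gives $\keff(ZA)=O(\rho\log^2\kappa)$. Exact inner solves are not required. If each inner preconditioner $B_k$ is replaced by $\tilde B_k$ with $\eta^{-1}B_k\preceq\tilde B_k\preceq B_k$, then the new preconditioner lies between $\eta^{-1}Z$ and $Z$. The bounds of Theorems~\ref{thm:sqrt} and~\ref{thm:main} are then multiplied by at most $\eta$.

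Table~\ref{tab} evaluates the bounds for the extremal example of \cite{KH}, where $\rho=1$ and $\kappa=\cot^2\frac{\pi}{2(n+1)}$.

\begin{table}[htbp]
\centering
\begin{tabular}{r|r|r|r}
$n$ & $(\kappa+1)^2/(4\kappa)$ & $\sqrt\kappa+2$ & $12\kappa^{1/3}$\\\hline
9 & 10.5 & 8.31 & 41.0\\
99 & $1.01\cdot10^3$ & 65.7 & 191\\
999 & $1.01\cdot10^5$ & 639 & 888\\
9999 & $1.01\cdot10^7$ & $6.37\cdot10^3$ & $4.12\cdot10^3$
\end{tabular}
\caption{Rounded bounds for the tridiagonal Laplace matrix. The unweighted preconditioner attains the first bound on the odd indices. The other two hold for the weighted preconditioners on every free set.}
\label{tab}
\end{table}

The dependence on $\rho$ in Theorem~\ref{thm:sqrt} cannot be removed by other weights or by shifting $A$. Let $n=3$, $A=I+s\one\one^T$ with $s>0$, and $\F=\{1,2\}$, so that $\kappa=1+3s$. For $\tau\ge0$, the matrix $(A+\tau I)^{-1}$ is a multiple of $I-c\one\one^T$ with $0<c<1/3$. Its $\F\F$ block therefore has condition number at most $3$. If all $B_k$ are of this form, then $\frac13\Delta\preceq Z_{\F\F}\preceq\Delta$ for a positive diagonal matrix $\Delta$. The vectors $(1,1)^T$ and $(1,-1)^T$ have equal $\Delta^{-1}$-norms, while their squared $A_{\F\F}$-norms are $2+4s$ and $2$. Hence $\keff(ZA)\ge(1+2s)/3\ge2\kappa/9$.

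\subsection{Computing the Weights}
The weights depend on the free set through the systems \eqref{eq:y}. We show that these systems can be solved with the inner preconditioners already at hand, by proceeding from the largest shift to the smallest. Operation counts refer to exact arithmetic.

\begin{theorem}[Cost of the weights]\label{thm:cost}
In the setting of Theorem~\ref{thm:main}, approximate weights giving $\keff(ZA)\le36L^2\rho q$ can be computed for any free set by $2L$ runs of preconditioned CG. Each run takes
\[
 O\bigl(L\sqrt{\rho q}\,\log(2nL\kappa)\bigr)
\]
iterations. An iteration needs one product with $G$, at most one application of each $M_k^{-1}$, and $O(Ln)$ further operations.
\end{theorem}
\begin{proof}
Fix $1\le j\le2L$ and let $H_j=G+4\tau_jI$. Let $Z_j$ be obtained from $Z$ by setting $y^{(i)}=w^{(i)}=0$, and thus $p^{(i)}=\one$, for all $i\le j$. It involves only the cut-off vectors with $i>j$. We claim that
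\begin{equation}\label{eq:boot}
 \keff(Z_jH_j)\le66L^2\rho q .
\end{equation}

The terms of $Z_j$ with $2k\le j$ vanish. For the other terms, $\tau_j\le\tau_{2k-1}$, $\|W_k\|\le2$, and \eqref{eq:upper} still holds. Thus
\[
 \|W_ku\|_{H_j}^2\le4\|u\|_{M_k}^2+16\tau_j\|u\|^2\le20\|u\|_{M_k}^2.
\]
Since $d\|H_j\|\le\rho/4+1$, the largest eigenvalue is at most $22L\rho$.

For the smallest eigenvalue, use the splitting from the proof of Theorem~\ref{thm:main} with the modified vectors, taking $u^{(k)}=0$ when $2k\le j$. The modified $w^{(i)}$ are still nondecreasing in $i$, we still have $Gy^{(i)}\ge0$ on $\F$, and $\omega^{(k)}>0$ on $\F$ when $2k>j$. Hence \eqref{eq:split} remains valid. Now $a_i\le\frac12\|v\|_{H_j}$ for every $i$. For $i\le j$ this follows from $H_j\succeq4\tau_iI$, and for $i>j$ from Lemma~\ref{lem:cutoff}(c). The right-hand side of \eqref{eq:split} is thus at most $(2L+1)q\|v\|_{H_j}^2\le3Lq\|v\|_{H_j}^2$, which proves \eqref{eq:boot}.

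Next, suppose that the cut-off vectors occurring in $Z$ are replaced by vectors in $V_\F$ with entrywise error at most $\delta=1/(16\sqrt{L\kappa})$. For $x\in V_\F$, the number $\|x\|_Z$ is the Euclidean norm of
\[
 \bigl(\sqrt d\,x,\ M_1^{-1/2}W_1x,\ \dots,\ M_L^{-1/2}W_Lx\bigr).
\]
Since $M_k\succeq\alpha I$ and $\|x\|^2\le d^{-1}\|x\|_Z^2\le4\beta\|x\|_Z^2$, this norm changes by at most
\[
 2\delta\sqrt{L/\alpha}\,\|x\|\le4\delta\sqrt{L\kappa}\,\|x\|_Z=\tfrac14\|x\|_Z .
\]
The condition number therefore grows by a factor of at most $(5/3)^2<3$. The same argument applies to each $Z_j$.

For $j=2L,\dots,1$, solve \eqref{eq:y} at level $\tau_j$ by CG with zero initial guess, preconditioned by the computed version of $Z_j$. By induction on the runs, the condition number is at most $K=198L^2\rho q$. The condition number of $H_j$ is at most $2\kappa$, and $\|y^{(j)}\|\le\|\phi\|$. By the standard CG estimate, the entrywise error in $w^{(j)}$ after $m$ iterations is at most
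\[
 2e^{-2m/\sqrt K}\,\sqrt{2\kappa}\;\frac{\|\phi\|}{\min_i\phi_i}.
\]
The last quotient is at most $\sqrt n\,\kappa^2$. This is clear for $\phi=\one$. For $\phi=G^{-1}\one$, it follows from $\phi_i\ge1/G_{ii}\ge1/\beta$ and $\|\phi\|\le\sqrt n\,\rho/\alpha$. The stated number of iterations thus brings the error below $\delta$, which completes the induction.
\end{proof}

For a Stieltjes Hessian and $L=1$, any system with the matrix $A_{\F\F}$ can therefore be solved to relative energy error $\varepsilon\le1/2$ with
\[
 O\bigl(\kappa^{1/6}\log(n\kappa/\varepsilon)\bigr)
\]
Hessian products and inner solves, \emph{including} the computation of the weights. The corresponding guarantee from Theorem~\ref{thm:KH} is $O(\kappa^{1/2}\log(1/\varepsilon))$.

\subsection{Sharpness of the Exponents}
In this subsection, $A=\operatorname{tridiag}(-1,2,-1)$ has order $N-1$. Its eigenvalues are $\lambda_m=4\sin^2\frac{m\pi}{2N}\ge4m^2/N^2$, and we denote its unit eigenvectors by $\psi^{(m)}$. Hence $\kappa\le N^2$ and
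\begin{equation}\label{eq:high}
 \|x\|_{A^{-1}}\le\frac N{2m}\|x\|\qquad\text{if }x\perp\psi^{(1)},\dots,\psi^{(m-1)} .
\end{equation}
For a divisor $\ell\ge2$ of $N$, let $\F(\ell)$ consist of the indices not divisible by $\ell$. For this free set, $A_{\F\F}$ is block diagonal with $N/\ell$ Laplace blocks of order $\ell-1$. Let $C(\ell)$ be its inverse, padded by zeros.

\begin{lemma}[Periodic free sets]\label{lem:periodic}
The matrix $C=C(\ell)$ has the following properties.
\begin{enumerate}
\item[(a)] $C\preceq A^{-1}$ and $\|C\|\le\ell^2/4$.
\item[(b)] If $E$ is diagonal and $0\preceq E\preceq C$, then $E\preceq\frac12I$.
\item[(c)] If $S\subseteq\F(\ell)$ and $|S|\ge\delta N>0$, then there is a space $X$ of vectors supported in $S$ such that $\dim X\ge\delta N/(2\ell)$ and $x^TCx\ge\delta^3\ell^2\|x\|^2/128$ for $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $x^TCx=\max_{0\ne y\in V_\F}(x^Ty)^2/\|y\|_A^2$, which gives $C\preceq A^{-1}$. The smallest eigenvalue of each block is at least $4/\ell^2$, which completes (a). In (b), $E\preceq A^{-1}$ implies $E^{1/2}AE^{1/2}\preceq I$, so $2E_{ii}\le1$.

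For (c), the blocks containing fewer than $\delta\ell/2$ points of $S$ account for at most $\delta N/2$ points. Hence at least $\delta N/(2\ell)$ blocks contain at least $\delta\ell/2$ points each. Consider one of them, with $s$ points of $S$, and let $x$ be the indicator vector of these points. Let $y$ equal $\min\{a,\ell-a\}$ at the $a$th index of the block and zero elsewhere. Then $\|y\|_A^2\le\ell$. The $r$th smallest entry of $y$ in the block is at least $r/2$, so $x^Ty\ge s^2/4$. Therefore
\[
 x^TCx\ge\frac{s^4}{16\ell}\ge\frac{\delta^3\ell^2}{128}\|x\|^2 .
\]
Since $C$ is block diagonal, the span of these indicator vectors has the required properties.
\end{proof}

The next theorem shows that the exponent in Theorem~\ref{thm:main} cannot be lowered by any choice of the inner preconditioners, the weights or the diagonal term.

\begin{theorem}[Lower bound for arbitrary inner preconditioners]\label{thm:lower}
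Let $L\ge1$ and $t\ge2$ be integers, and let $N=t^{2L+1}$. For any symmetric positive semidefinite $B_1,\dots,B_L$, there is a free set for which every weighted preconditioner satisfies
\[
 \keff(ZA)\ge2^{-22}L^{-10}\,\kappa^{1/(2L+1)} .
\]
\end{theorem}
\begin{proof}
For $0\le j\le L$, put $\ell_j=t^{2j+1}$, $\F_j=\F(\ell_j)$ and $C_j=C(\ell_j)$. Then $\F_0\subseteq\F_j$ and $|\F_0|\ge N/2$. Suppose that each $\F_j$ has a weighted preconditioner $Z_j=E_j+\sum_kW_{jk}B_kW_{jk}$ with $\keff(Z_jA)\le K$. It suffices to prove the stated lower bound for $K$. After rescaling the diagonal matrices, we may assume
\begin{equation}\label{eq:norm}
 K^{-1}C_j\preceq Z_j\preceq C_j\qquad(0\le j\le L).
\end{equation}

For each $i\in\F_0$ and each $k$, choose an index $s(i,k)\in\{0,\dots,L\}$ that maximizes $t^{-s}|(W_{sk})_{ii}|$ over $s$. For fixed $i$, the $L$ chosen indices omit at least one of the $L+1$ possible values. Hence there are $j$ and $S\subseteq\F_0$ such that
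\[
 |S|\ge\frac{N}{2(L+1)}\ge\frac N{4L},\qquad s(i,k)\ne j\quad\text{for all }i\in S\text{ and all }k .
\]
For $s\ne j$, let $R_{sk}$ be the diagonal matrix with entries $(W_{jk})_{ii}/(W_{sk})_{ii}$ at the indices $i\in S$ with $s(i,k)=s$, and zeros elsewhere. A zero denominator forces a zero numerator, and we read $0/0$ as $0$. By the choice of $s(i,k)$, we have $\|R_{sk}\|\le t^{j-s}$. For $x$ supported in $S$, we have $W_{jk}x=\sum_{s\ne j}W_{sk}R_{sk}x$. Since $W_{sk}B_kW_{sk}\preceq C_s$ by \eqref{eq:norm},
\begin{equation}\label{eq:transfer}
 \|W_{jk}x\|_{B_k}\le\sum_{s\ne j}\|R_{sk}x\|_{C_s}.
\end{equation}

Take $X$ from Lemma~\ref{lem:periodic}(c) with $\ell=\ell_j$ and $\delta=1/(4L)$. Put $m=\lceil L^{-2}\dim X\rceil$, so that $N/(2m)\le4L^3\ell_j$. The requirements
\[
 R_{sk}x\perp\psi^{(1)},\dots,\psi^{(m-1)}\qquad(s>j,\ 1\le k\le L)
\]
amount to at most $L^2(m-1)<\dim X$ linear conditions. Some unit vector $x\in X$ satisfies them. For this vector, Lemma~\ref{lem:periodic}(a) and \eqref{eq:high} give
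\[
 \|R_{sk}x\|_{C_s}\le
 \begin{cases}
 \frac12\ell_s\,t^{j-s}=\frac12\ell_j\,t^{-(j-s)}&\text{if }s<j,\\[2pt]
 4L^3\ell_j\,t^{-(s-j)}&\text{if }s>j.
 \end{cases}
\]
As $\sum_{s\ne j}t^{-|s-j|}\le4/t$, inequality \eqref{eq:transfer} yields $\|W_{jk}x\|_{B_k}\le16L^3\ell_j/t$. Using Lemma~\ref{lem:periodic}(b),(c) and $\ell_j\ge t$, we conclude that
\[
 \frac{\ell_j^2}{8192L^3K}\le\frac{x^TC_jx}{K}\le x^TZ_jx\le\frac12+256L^7\frac{\ell_j^2}{t^2}\le257L^7\frac{\ell_j^2}{t^2}.
\]
Thus $K\ge2^{-22}L^{-10}t^2$. Finally, $t^2=N^{2/(2L+1)}\ge\kappa^{1/(2L+1)}$.
\end{proof}

The exponent in Theorem~\ref{thm:sqrt} is also optimal for its inner preconditioner. In particular, the exponent $1/3$ cannot be reached with $A^{-1}$.

\begin{theorem}[Lower bound for the inverse Hessian]
Let $t$ be a positive multiple of $8$, $N=t^2$ and $\F=\F(t)$. Every weighted preconditioner $Z=E+WA^{-1}W$ satisfies $\keff(ZA)\ge2^{-22}\sqrt\kappa$.
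\end{theorem}
\begin{proof}
Let $K=\keff(ZA)$ and $C=C(t)$, and rescale so that $K^{-1}C\preceq Z\preceq C$. Write $\psi=\psi^{(1)}$. From $\lambda_1^{-1}W\psi\psi^TW\preceq WA^{-1}W\preceq C$ and $\lambda_1\le\pi^2/N^2$, we get $\|W\psi\|^2\le\lambda_1t^2/4\le3/N$.

On $J=\{i:N/4<i\le3N/4\}$, we have $\psi_i^2=\frac2N\sin^2\frac{\pi i}N\ge\frac1N$. Hence $\sum_{i\in J}W_{ii}^2\le3$. Of the $N/2$ indices in $J$, at most $3N/16$ satisfy $W_{ii}^2>16/N$, and at most $N/16$ are active. The remaining indices form a set $S\subseteq\F$ with $|S|\ge N/4$.

Take $X$ from Lemma~\ref{lem:periodic}(c) with $\delta=1/4$, and let $m=\dim X\ge t/8$. Choose a unit vector $x\in X$ with $Wx\perp\psi^{(1)},\dots,\psi^{(m-1)}$. By \eqref{eq:high} and Lemma~\ref{lem:periodic},
\[
 \frac{t^2}{8192K}\le x^TZx\le\frac12+\frac{N^2}{4m^2}\cdot\frac{16}N\le257 .
\]
The claim follows from $t^2=N\ge\sqrt\kappa$.
\end{proof}

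\section{Related Work}\label{sec:related}
The closest work is \cite{KH}, from which we take the setting and the use of the tridiagonal Laplace matrix as an extremal example. That paper traces the approximate preconditioner to earlier implementations in computer graphics. The recent active set method of Schmelzer and Stoll \cite{SS} likewise runs CG on changing free sets, and its analysis starts from the classical $O(\sqrt\kappa)$ iteration bound. We know of no earlier bound for preconditioners of the form \eqref{eq:Z} that is sublinear in $\kappa$ for all Stieltjes matrices and all free sets, nor of an earlier version of Theorem~\ref{thm:lower}.

The structure of \eqref{eq:Z}, a smoother plus transferred solvers, is that of auxiliary space methods \cite{Xu}, which build on Nepomnyaschikh's fictitious space lemma. Reusing a solver for a larger domain is the idea of domain imbedding \cite{BW}. Truncated multilevel methods \cite{HK,GK} adapt a grid hierarchy to the active set. These approaches can give mesh-independent or polylogarithmic bounds by exploiting the geometry of the domain or the grids. Our bounds use no geometric information and treat the inner preconditioners as black boxes. For diagonally dominant matrices, one may also build a new nearly linear time solver on every face \cite{ST}. We do not claim a better arithmetic complexity than that approach.

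The vector $y$ in \eqref{eq:y} is a shifted form of the landscape, or torsion, function. Filoche, Mayboroda and Tao \cite{FMT} use the landscape function of an $M$-matrix to study the localization of eigenvectors. Deriving a Hardy inequality such as Lemma~\ref{lem:cutoff}(c) from a positive supersolution is classical \cite{FS}. Continuation in a shift, used in Theorem~\ref{thm:cost}, also appears in solvers for $M$-matrices, see e.g.\ \cite{JLM}.

\section{Conclusion}
For Stieltjes Hessians, diagonal weights and a diagonal term reduce the worst-case condition number of the approximate preconditioning in face from about $\kappa/4$ to at most $\sqrt\kappa+2$. Shifting the inner preconditioner reduces it to at most $12\kappa^{1/3}$. With any fixed number $L$ of inner preconditioners, the optimal worst-case order is $\kappa^{1/(2L+1)}$. For a general SPD Hessian, the same exponents apply to the ratio $\kappa/\rho$, with an additional factor $\rho$.

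Like Theorem~\ref{thm:KH}, these results concern the iterations on a single face and do not bound the number of expansion or proportioning steps. The weights must be recomputed when the free set changes, so the gain is to be expected on faces where many CG steps are taken. We have not run numerical experiments, and the effect on the total running time of MPRGP and MPPCG remains to be measured.

\begin{thebibliography}{99}
\bibitem{Dostal} Z.~Dost\'al, \emph{Optimal Quadratic Programming Algorithms}, Springer, 2009.
\bibitem{KH} J.~Kru\v{z}\'{\i}k and D.~Hor\'ak, Accelerating MPGP-type methods through preconditioning, arXiv:2507.00617, version of May 2026.
\bibitem{OLeary} D.~P.~O'Leary, A generalized conjugate gradient algorithm for solving a class of quadratic programming problems, \emph{Linear Algebra Appl.} 34 (1980).
\bibitem{TW} A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
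\bibitem{Xu} J.~Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, \emph{Computing} 56 (1996).
\bibitem{Varga} R.~S.~Varga, \emph{Matrix Iterative Analysis}, 2nd ed., Springer, 2000.
\bibitem{FS} R.~L.~Frank and R.~Seiringer, Non-linear ground state representations and sharp Hardy inequalities, \emph{J. Funct. Anal.} 255 (2008).
\bibitem{FMT} M.~Filoche, S.~Mayboroda and T.~Tao, The effective potential of an $M$-matrix, arXiv:2101.01672, 2021.
\bibitem{SS} T.~Schmelzer and M.~Stoll, Non-negative conjugate gradients, arXiv:2607.22121, 2026.
\bibitem{BW} C.~B\"orgers and O.~B.~Widlund, On finite element domain imbedding methods, \emph{SIAM J. Numer. Anal.} 27 (1990).
\bibitem{HK} R.~H.~W.~Hoppe and R.~Kornhuber, Adaptive multilevel methods for obstacle problems, \emph{SIAM J. Numer. Anal.} 31 (1994).
\bibitem{GK} C.~Gr\"aser and R.~Kornhuber, Multigrid methods for obstacle problems, \emph{J. Comput. Math.} 27 (2009).
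\bibitem{ST} D.~A.~Spielman and S.-H.~Teng, Nearly-linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, arXiv:cs/0607105.
\bibitem{JLM} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford and K.~Tian, Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265, 2023.
\end{thebibliography}
\end{document}
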